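\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{A Short Proof of Finite-Step Convergence for the General
Model-Based Extended State Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the finite-step convergence theorem of Chen,
Gao, Hu, and Shao for the general model-based extended state observer
(GMB-ESO). The theorem concerns single-input single-output linear
time-invariant discrete-time plants of order $n$ with noise-free
measurement. It states that the observer reproduces every disturbance
with a delay of exactly $n+1$ steps if and only if 1) the plant is
observable and has no invariant zero from the disturbance to the output;
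and 2) all observer eigenvalues are zero. Here, one application of
Cramer's rule gives a scalar difference equation between the disturbance
and its estimate, valid for all gains and initial states. Sufficiency
then follows by evaluating a polynomial at $1$, and necessity by comparing
two degrees. No canonical form or similarity transformation is used.
Finally, the same computation recovers the known error formula for a
plant without invariant zeros, an observer with equal eigenvalues, and
zero initial error.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Feedback design starts from a model, and the plant always differs from
it. Active disturbance rejection control \cite{han2009} collects the
difference in one signal, the total disturbance, and estimates that signal
with an extended state observer (ESO). The observer is commonly tuned by a
single bandwidth \cite{gao2003}, and it has been carried over from
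integrator chains to general state space models \cite{li2012}. A separate
line of work, on the unknown input observer (UIO), asks when an arbitrary
input can be recovered exactly if a delay is allowed
\cite{sundaram2007,ansari2019}.

Chen, Gao, Hu, and Shao \cite{chen2022} linked the two subjects. Their main
theorem characterizes the single-input single-output (SISO) plants and the
gains for which their general model-based ESO (GMB-ESO) returns the
disturbance $n+1$ steps late, as a delayed UIO does. The proof first
expresses the absence of invariant zeros through Markov parameters. It then
passes through three similarity transformations, inverts the resolvent of a
shift matrix, and computes a row of the inverse of a product of the
transformations. A fourth transformation gives the error formula for nonzero
eigenvalues. The later multivariable treatment by Chen, Gao, and Lin
\cite{chen2026} uses block versions of the same three transformations. We
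know of no shorter proof in the literature.

The present proof takes an input-output view, which has a long history in
the study of disturbance observers. State space designs are related to
filter-based ones in \cite{schrijver2002,su2016}, and Kawata
\cite{kawata2026} does this for the minimal-order observer of a SISO plant
with zeros. The algebraic tools are classical as well: the system matrix
and the invariance of its determinant under output injection
\cite{rosenbrock1970,kailath1980}, and calculation with polynomial matrices
in the shift operator \cite{polderman1998}. Lemma~\ref{lem:io} below is an
identity of this familiar kind, and no priority is claimed for it or for
the two theorems, which are due to \cite{chen2022}. The contribution is to
show that this one identity 1) gives both directions of the main theorem in
a few lines; 2) covers arbitrary initial states, which the $z$-transform
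argument of \cite{chen2022} sets aside; and 3) yields observability and the
location of the eigenvalues as conclusions of the converse, whereas the
converse argument of \cite{chen2022} takes them as given.

Section~\ref{sec:observer} describes the observer and derives the identity.
Section~\ref{sec:main} proves the main theorem and then the error formula.
Section~\ref{sec:zeros} discusses plants with zeros, and
Section~\ref{sec:conclusion} concludes.

\section{GMB-ESO and Its Input-Output Equation}
\label{sec:observer}
For $k\geq 0$, the plant is
\begin{equation}\label{eq:plant}
\begin{cases}
x(k+1)=A_0x(k)+B_0u(k)+E_0f(k)\\
y(k)=C_0x(k),
\end{cases}
\end{equation}
with real matrices, state $x\in\mathbb{R}^n$, and scalar known input $u$,
disturbance $f$, and output $y$. Its system matrix from $f$ to $y$, and the
determinant of that matrix, are denoted by
\begin{equation*}
P(z)=\begin{bmatrix} zI-A_0 & -E_0\\ C_0 & 0\end{bmatrix},
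\qquad N(z)=\det P(z).
\end{equation*}
The following two conditions are those of \cite{chen2022}. They are in
force only where stated.

\begin{assumption}\label{as:obs}
The pair $(A_0,C_0)$ is observable.
\end{assumption}

\begin{assumption}\label{as:zeros}
There is no invariant zero from $f$ to $y$, that is, $P(z)$ has rank $n+1$
for every $z\in\mathbb{C}$.
\end{assumption}

GMB-ESO is the Luenberger observer
\begin{equation}\label{eq:observer}
\hat X(k+1)=A\hat X(k)+Bu(k)+L\bigl(y(k)-C\hat X(k)\bigr),
\end{equation}
where $C=[C_0,\,0]$ and
\begin{equation*}
\hat X=\begin{bmatrix}\hat x\\ \hat f\end{bmatrix},\
A=\begin{bmatrix}A_0&E_0\\0&1\end{bmatrix},\
B=\begin{bmatrix}B_0\\0\end{bmatrix},\
L=\begin{bmatrix}L_0\\ \ell\end{bmatrix}.
\end{equation*}
Here $L_0\in\mathbb{R}^n$ and $\ell\in\mathbb{R}$. The eigenvalues of the
observer are the roots of $\chi(z)=\det M(z)$, where
\begin{equation*}
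M(z)=zI-A+LC=
\begin{bmatrix} zI-A_0+L_0C_0 & -E_0\\ \ell C_0 & z-1\end{bmatrix}.
\end{equation*}
The polynomial $\chi$ is monic of degree $n+1$. Let
$E=[0,\ldots,0,1]^T\in\mathbb{R}^{n+1}$, and let $\sigma$ be the forward
shift on sequences, $(\sigma f)(k)=f(k+1)$.

\begin{lemma}\label{lem:io}
For any plant \eqref{eq:plant} and any gain $L$, every trajectory of
\eqref{eq:plant} and \eqref{eq:observer} satisfies
\begin{equation}\label{eq:io}
\chi(\sigma)\hat f=\ell N(\sigma)f
\end{equation}
at all $k\geq0$. Moreover, $\chi(1)=\ell N(1)$.
\end{lemma}

\begin{IEEEproof}
Subtracting \eqref{eq:plant} from the first $n$ rows of
\eqref{eq:observer}, and keeping the last row as it is, gives
\begin{equation*}
M(\sigma)\begin{bmatrix}\hat x-x\\ \hat f\end{bmatrix}=bf,
\qquad b=\begin{bmatrix}-E_0\\0\end{bmatrix}.
\end{equation*}
Apply the last row of the adjugate $\adj M(\sigma)$ to both sides. The left
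side becomes $\chi(\sigma)\hat f$. By Cramer's rule, the polynomial acting
on $f$ is the determinant of $M$ with its last column replaced by $b$:
\begin{equation}\label{eq:cramer}
\begin{split}
E^T\adj M(z)\,b
&=\det\begin{bmatrix} zI-A_0+L_0C_0 & -E_0\\ \ell C_0 & 0\end{bmatrix}\\
&=\ell N(z).
\end{split}
\end{equation}
For the last equality, take the factor $\ell$ out of the last row and use
that row to remove $L_0C_0$. This proves \eqref{eq:io}. At $z=1$ the matrix
in \eqref{eq:cramer} is $M(1)$, so $\chi(1)=\ell N(1)$.
\end{IEEEproof}

\section{Exact Delay and Estimation Error}
\label{sec:main}

\subsection{Finite-Step Convergence}
The following is the main theorem of \cite{chen2022} (Theorem~1 there),
with its quantifiers written out.

\begin{theorem}\label{thm:main}
Fix any gain $L$, input $u$, and initial states $x(0)$ and $\hat X(0)$.
Observer \eqref{eq:observer} satisfies
\begin{equation}\label{eq:delay}
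\hat f(k)=f(k-n-1)\quad\text{for all } k>n+1
\end{equation}
for every disturbance sequence $f$ if and only if (a) Assumptions
\ref{as:obs} and \ref{as:zeros} hold, and (b) every eigenvalue of $A-LC$ is
zero. In that case the equality also holds at $k=n+1$.
\end{theorem}

\begin{IEEEproof}
Suppose (a) and (b) hold. By (b), $\chi(z)=z^{n+1}$. By
Assumption~\ref{as:zeros}, the polynomial $N$ has no complex root, so it is
constant, and $\ell N=\chi(1)=1$. Thus \eqref{eq:io} reads
$\hat f(k+n+1)=f(k)$ for all $k\geq0$.

Conversely, \eqref{eq:delay} says that $f$ and $\sigma^{n+1}\hat f$ agree
at all $k\geq1$. Applying $\chi(\sigma)$ and using \eqref{eq:io} gives
$\chi(\sigma)f=\ell\sigma^{n+1}N(\sigma)f$ at $k=1$. Since
$f(1),f(2),\ldots$ are arbitrary, their coefficients on the two sides
agree:
\begin{equation*}
\chi(z)=z^{n+1}\,\ell N(z).
\end{equation*}
As $\chi$ is monic of degree $n+1$, this forces $\ell N(z)\equiv1$ and
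$\chi(z)=z^{n+1}$, which give Assumption~\ref{as:zeros} and (b). Finally,
if $(A_0,C_0)$ were unobservable, its unobservable subspace, being
$A_0$-invariant, would contain a complex eigenvector $v$, with $A_0v=zv$
and $C_0v=0$. Then $P(z)[v^T,\,0]^T=0$, contrary to $N(z)\neq0$.
\end{IEEEproof}

\begin{remark}
The last step shows that Assumption~\ref{as:zeros} implies
Assumption~\ref{as:obs}. It also implies that $(A,C)$ is observable,
because $Av=zv$ and $Cv=0$ give $P(z)v=0$. The eigenvalues of $A-LC$ can
therefore be assigned freely \cite{kailath1980}, so a gain satisfying (b)
exists. This fact is not needed in the proof.
\end{remark}

\begin{remark}
Condition \eqref{eq:delay} has to be required for all disturbances. A
constant disturbance with an exact initial estimate satisfies it for any
plant and any gain.
\end{remark}

\subsection{Error Characteristics}
The computation \eqref{eq:cramer} also gives the second theorem of
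\cite{chen2022}. Put $\Delta f(k)=f(k+1)-f(k)$ and $e=[x^T,\,f]^T-\hat X$,
so that
\begin{equation}\label{eq:error}
e(k+1)=(A-LC)e(k)+E\Delta f(k).
\end{equation}
We use the conventions $0^0=1$ and $h(0)=0$.

\begin{theorem}\label{thm:error}
Suppose that Assumption~\ref{as:zeros} holds, every eigenvalue of $A-LC$
equals $\omega_o\in\mathbb{R}$, and $e(0)=0$.

(1) The error is $f-\hat f=h*\Delta f$, where $*$ is convolution and, for
$k\geq1$,
\begin{equation}\label{eq:h}
h(k)=\sum_{i=0}^{\min(n,k-1)}\binom{k-1}{i}
(1-\omega_o)^{i}\omega_o^{k-1-i}.
\end{equation}
In particular, $h(k)=1$ for $1\leq k\leq n+1$.

(2) For each $k>n+1$, $h(k)$ is nonnegative and strictly increasing in
$\omega_o\in[0,1)$. Hence, more than $n+1$ steps after a single step change
of $f$, reducing $\omega_o$ in this range reduces the magnitude of the
error.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:error}, $f-\hat f=E^Te$ is the convolution of $\Delta f$ with
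the sequence whose $z$-transform is $\tilde h(z)=E^TM(z)^{-1}E$. Multiply
the identity $M(z)E=b+(z-1)E$ by $E^TM(z)^{-1}$ and use \eqref{eq:cramer}
to obtain
\begin{equation*}
1=\ell N(z)/\chi(z)+(z-1)\tilde h(z).
\end{equation*}
Here $\chi(z)=(z-\omega_o)^{n+1}$, and $\ell N$ is the constant
$\chi(1)=(1-\omega_o)^{n+1}$. Summing a geometric progression,
\begin{equation}\label{eq:htilde}
\tilde h(z)
=\frac{1-\bigl(\frac{1-\omega_o}{z-\omega_o}\bigr)^{n+1}}{z-1}
=\sum_{i=0}^{n}\frac{(1-\omega_o)^i}{(z-\omega_o)^{i+1}}.
\end{equation}
The expansion
$(z-\omega_o)^{-i-1}=\sum_{k>i}\binom{k-1}{i}\omega_o^{k-1-i}z^{-k}$ now
gives \eqref{eq:h}. For $k\leq n+1$ the sum is $1$ by the binomial theorem.

For $0\leq\omega_o<1$, \eqref{eq:h} is the probability that at most $n$ of
$k-1$ independent uniform points of $[0,1]$ exceed $\omega_o$. This event
grows when $\omega_o$ is raised to $\omega_o'$. If $k-1>n$, it gains the
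event that all the points lie in $(\omega_o,\omega_o')$, which has positive
probability. This proves (2).
\end{IEEEproof}

\begin{remark}
A nonzero initial error adds the term $E^T(A-LC)^ke(0)$ to (1). Statement
(2) is the monotonicity of $h$, which is what \cite{chen2022} proves. It
does not extend to the pointwise error for arbitrary $f$: a unit pulse at
time $1$ gives the error $-(1-\omega_o)^{n+1}$ at time $n+2$.
\end{remark}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:error}, let $0\leq\omega_o<1$ and
$|\Delta f|\leq\delta$. Since $h\geq0$, setting $z=1$ in the sum in
\eqref{eq:htilde} gives $|f-\hat f|\leq(n+1)\delta/(1-\omega_o)$. A ramp of
slope $\delta$ attains this bound in the limit. Explicit error bounds are
also treated in \cite{chen2022,chen2026}.
\end{remark}

\section{Plants with Zero Dynamics}
\label{sec:zeros}
The matrix $B_0$ does not appear in \eqref{eq:io}, so zeros from $u$ to $y$
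have no effect on $\hat f$. This agrees with the design of
\cite[Sec.~IV]{chen2022}, which keeps those zeros in the observer model.

Zeros from $f$ to $y$ do matter, and Lemma~\ref{lem:io} shows how. Take
$n=2$, $C_0=[1,\,0]$, and
\begin{equation*}
A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
E_0=\begin{bmatrix}\alpha\\1-\alpha\end{bmatrix},\quad
L=\begin{bmatrix}1\\1-\alpha\\1\end{bmatrix}.
\end{equation*}
Then $N(z)=\alpha z+1-\alpha$ and $\chi(z)=z^3$, so that
\begin{equation*}
\hat f(k)=\alpha f(k-2)+(1-\alpha)f(k-3),\qquad k\geq3.
\end{equation*}
For $\alpha=0$ there is no zero, and this is \eqref{eq:delay}. For
$\alpha\notin\{0,1\}$ the estimate mixes two samples. For $\alpha=1$ there
is a zero at the origin, and the estimate is a pure delay of two steps. The
necessity of Assumption~\ref{as:zeros} is thus tied to the delay being
exactly $n+1$.

\section{Concluding Remarks}
\label{sec:conclusion}
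For the SISO plant \eqref{eq:plant}, the disturbance and its GMB-ESO
estimate obey the scalar equation $\chi(\sigma)\hat f=\ell N(\sigma)f$, with
$\chi(1)=\ell N(1)$. The observer eigenvalues are the roots of $\chi$, and
the invariant zeros are the roots of $N$. A delay of $n+1$ steps requires
$z^{n+1}$ to use up the whole degree of $\chi$, which leaves no room for a
nonzero eigenvalue or for a zero. This is the content of
Theorem~\ref{thm:main}, and Theorem~\ref{thm:error} follows from the same
determinant. The multivariable results of \cite{chen2026}, which also
require decoupling between channels, are not treated here.

\end{document}
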